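\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RL}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Continuity of divergence rate fields]{Continuity of divergence rate fields in stochastic flows: a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of a preprint of Branicki and Uda asserts that the $\varphi$-divergence rate field of a stochastic flow of diffeomorphisms, if finite, is continuous in time, is continuous in space, and tends to the field of the derivative flow as the initial ball shrinks. We show that each assertion is false as stated, and give a short proof of a corrected theorem. If $\varphi(u)\leqslant C(1+u)$, the field is jointly continuous for every flow. For no other $\varphi$ does finiteness imply continuity for all flows on Euclidean spaces and tori. For general $\varphi$ we give a necessary and sufficient tail condition, and verify it for the Kullback--Leibler divergence under a moment bound on the derivative flow. Under these hypotheses the derivative flow limit also holds, provided that the initial displacement is centred at zero and its Gaussian regularisation shrinks in proportion to the ball.
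\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\{\phi_{t_0,t}\}_{t\in[t_0,T)}$ be a stochastic flow of diffeomorphisms on a Euclidean space or a flat torus $\M$. The separation of the paths starting at $x+y$ and at $x$ is
\begin{equation}\label{centred}
\Phi^x_t(y)=\phi_{t_0,t}(x+y)-\phi_{t_0,t}(x).
\end{equation}
Branicki and Uda \cite{BU} measure expansion near $x$ by drawing $y$ from a regularised uniform distribution on a ball of radius $\eps$, and comparing the law of $\Phi^x_t(y)$ with that of $y$ in a $\varphi$-divergence. Division by $t-t_0$ gives the \emph{divergence rate field}. Their main result \cite[Theorem 4.12]{BU} states\footnote{\,Numbered references to \cite{BU} are to the arXiv version with the title given in the bibliography. We have not examined the text of the journal article \cite{BUj} and make no claim about it.} that, if this field is finite for all $x$ and $t$, then
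\begin{itemize}[leftmargin=1cm]
\item[\bf(i)] it is continuous in $t$;
\item[\bf(ii)] it is continuous in $x$;
\item[\bf(iii)] as $\eps\downarrow0$, it tends to the field of the derivative flow $D\phi_{t_0,t}(x)$.
\end{itemize}

This theorem cannot be proved at its stated strength, because each of (i)--(iii) has a smooth one-dimensional counterexample, including for the Kullback--Leibler (KL) divergence. We prove a corrected theorem instead. It gives (i) and (ii), with no extra hypothesis on the flow, for exactly those divergences for which they are true in the stated generality. It also characterises continuity for every other divergence. Property (iii) is recovered after a change in the initial measure, and we show that some change is unavoidable.

The argument in \cite{BU} treats the three properties separately, using the variational representation of the divergence and a Taylor estimate. Here they follow from one observation. By a change of variables and Scheff\'e's lemma, the law of the separation is continuous in total variation, and after rescaling this remains true at $\eps=0$. Every truncated divergence is then continuous, and Dini's theorem tells us when the truncation can be removed. No result of \cite{BU} is used.

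The ingredients have a history. Convergence in variation of image measures was studied by Davydov \cite{Dav} and by Aleksandrova, Bogachev and Pilipenko \cite{ABP} for much more general maps; Lemma \ref{lem:push} is an elementary version for diffeomorphisms. The special role of the condition $\varphi(u)\leqslant C(1+u)$ is familiar from Vajda \cite{Vaj}. Moment and uniform integrability criteria for the convergence of entropies appear in \cite{GH,God}, and our tail condition is of the same kind. Letting the smoothing shrink with the initial ball follows the construction of finite-time entropy by Froyland and Padberg-Gehle \cite{FP}. Our contribution is the application of these ideas to divergence rate fields, together with the counterexamples.

Section \ref{s:main} fixes the notation and summarises the results. Section \ref{s:back} contains two lemmas, from which the corrected theorem follows in \S\ref{s:proof}. The tail condition is verified in \S\ref{s:kl}, and the counterexamples are in Section \ref{s:ex}. Section \ref{s:concl} lists what is left open. A standard estimate for stochastic differential equations (SDEs) is proved in the Appendix.

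\section{Main results}\label{s:main}

\subsection{Basic setup and notation}\label{s:setup}

Let $\M=\R^d$ or $\M=\R^d/\Gamma$, where $\Gamma$ is a full-rank lattice, and write $\phi_t=\phi_{t_0,t}$. As in \cite{Kun}, a \emph{stochastic flow of diffeomorphisms} has the following properties almost surely: each $\phi_t$ is a $\mathcal C^1$-diffeomorphism of $\M$, $\phi_{t_0}=\mathrm{id}$, and $\phi_t(z)$, $D\phi_t(z)$ are continuous in $(t,z)$. The two-parameter flow is $\phi_{s,t}=\phi_t\circ\phi_s^{-1}$. As in \cite{BU}, it need not be Markov or come from an SDE.

For a continuous $g:(0,\infty)\to[0,\infty)$ and equivalent probability measures $\nu,\mu$ with Lebesgue densities $p,q$, put
\[
\D_g(\nu\|\mu)=\D_g(p\|q)=\int_{\{q>0\}}q\,g(p/q)\,dy\in[0,\infty].
\]
This is unchanged when both measures are transported by the same diffeomorphism. The letter $\varphi$ denotes a strictly convex function on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$. It is continuous, and positive except at $1$. We say that $\varphi$ is of \emph{bounded type} if $\varphi(u)\leqslant C(1+u)$ for some $C$. The squared Hellinger, Jensen--Shannon and Le Cam divergences are of bounded type. The KL-divergence, given by $\varphi(u)=u\log u-u+1$, is not.

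The parameters are
\[
\xi=(x,t,\eps)\in\Xi:=\M\times(t_0,T)\times[0,\infty);
\]
we exclude $t=t_0$, where the rate is $0/0$. Let $U$ be uniform on the unit ball of $\R^d$ and let $G$ be a standard Gaussian vector. These, and $Z$ below, are independent of each other and of the flow. On the torus, vectors are reduced modulo $\Gamma$. We use two choices of the initial measure $\mu_\xi$.

\begin{itemize}[leftmargin=1cm]
\item[\bf(F)] \emph{Fixed regulariser.} Here $\mu_\xi$ is the law of $c+\eps U+Z$, where $Z$ has a fixed continuous density $\eta>0$ on $\M$. On $\R^d$ we take $Z=\varkappa G$ with $\varkappa>0$. The choice $c=x$ covers \cite[Definition 4.9]{BU}. The choice $c=0$ is natural because $y$ in \eqref{centred} is a displacement. All statements about (F) hold for both.

\smallskip
\item[\bf(S)] \emph{Shrinking regulariser.} Fix $\kappa>0$, and let $\rho$ be the density of $Y=U+\kappa G$ on $\R^d$. For $\eps>0$, let $\mu_\xi$ be the law of $\eps Y$ on $\M$.
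\end{itemize}

Let $\nu_\xi$ be the law of $\Phi^x_t(X)$, where $X\sim\mu_\xi$ is independent of the flow. In the one remaining case, (S) with $\eps=0$, let $\mu_\xi$ and $\nu_\xi$ be the laws on $\R^d$ of $Y$ and $D\phi_t(x)Y$. The divergence rate field is
\begin{equation}\label{field}
\RL_g(\xi)=\frac{1}{t-t_0}\,\D_g(\nu_\xi\|\mu_\xi).
\end{equation}
In setting (F), $\RL_\varphi(x,t,\eps)$ is the field $\RL^\Phi_{\varphi,\eps}(x,t_0,t)$ of \cite{BU}. In setting (S), $\RL_\varphi(x,t,0)$ is the field of the derivative flow, so that (iii) means continuity at $\eps=0$.

\subsection{Outline of main results}

\begin{itemize}[leftmargin=1cm]
\item[\bf(I)] In both settings $\RL_\varphi$ is lower semicontinuous, and its continuity is equivalent to a uniform tail condition. If $\varphi$ is of bounded type, $\RL_\varphi$ is finite and jointly continuous for every flow (Theorem \ref{thm:main}). Joint continuity gives (i) and (ii) in setting (F), and all of (i)--(iii) in setting (S).

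\smallskip
\item[\bf(II)] For the KL-divergence, the tail condition holds under a moment bound on $D\phi_t$ (Proposition \ref{prop:kl}). This covers SDEs whose coefficients have bounded continuous first and second spatial derivatives.

\smallskip
\item[\bf(III)] In the original setting (F), property (iii) has a counterexample for every $\varphi$ (Proposition \ref{ex:limit}). Finiteness implies (i) and (ii) for all $\M$ and all flows if and only if $\varphi$ is of bounded type (Corollary \ref{cor:sharp}).
\end{itemize}

\section{Background results}\label{s:back}

We use two classical facts. \emph{Scheff\'e's lemma} \cite{Sch} says that probability densities which converge almost everywhere to a probability density converge in $L^1$. \emph{Dini's theorem} says that an increasing sequence of continuous functions on a compact space converges uniformly if its limit is finite and continuous.

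The image of a density $q$ under a diffeomorphism $F$ is $F_*q=(q/|\det DF|)\circ F^{-1}$. If $F$ is random and $X\sim q$ is independent of $F$, then $F(X)$ has density $\E[F_*q]$, which is positive if $q$ is. In particular, $\nu_\xi$ and $\mu_\xi$ are equivalent, and \eqref{field} is well defined.

\begin{lem}[\textbf{\textit{Image densities}}]\label{lem:push}
Let $F_n,F$ be random $\mathcal C^1$-diffeomorphisms of $\M$ such that, almost surely, $F_n\to F$ and $DF_n\to DF$ pointwise. Let $q_n,q$ be continuous probability densities with $q_n\to q$ pointwise. Then $q_n\to q$ and $\E[F_{n*}q_n]\to\E[F_*q]$ in $L^1$.
\end{lem}

\begin{proof}
Fix a realisation and put $h=F_*q$, a continuous density. Changing variables by $F_n$ gives
\[
\|F_{n*}q_n-h\|_1=\big\|\,q_n-(h\circ F_n)\,|\det DF_n|\,\big\|_1 .
\]
Both terms on the right are probability densities that converge pointwise to $q$. By Scheff\'e's lemma they converge to $q$ in $L^1$. Thus the left side tends to zero. It is at most $2$, so its expectation tends to zero too.
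\end{proof}

\begin{lem}[\textbf{\textit{Integrands of linear growth}}]\label{lem:div}
Let $g$ be continuous with $0\leqslant g(u)\leqslant K(1+u)$. Let $p_n,q_n$ be densities of equivalent probability measures, with $p_n\to p$ and $q_n\to q$ in $L^1$, where $p,q>0$ almost everywhere. Then $\D_g(p_n\|q_n)\to\D_g(p\|q)\leqslant 2K$.
\end{lem}

\begin{proof}
Every subsequence has a further subsequence along which $p_n\to p$ and $q_n\to q$ almost everywhere. Along it, apply Fatou's lemma to the nonnegative functions $q_ng(p_n/q_n)$ and $K(p_n+q_n)-q_ng(p_n/q_n)$, whose integrals add up to $2K$.
\end{proof}

\section{Continuity of divergence rate fields}

\subsection{General stochastic flows}\label{s:proof}

For $K\in\mathbb N$, split $\varphi=\varphi_K+\psi_K$, where
\[
\varphi_K(u)=\min\{\varphi(u),K(1+u)\},\qquad \psi_K(u)=\big(\varphi(u)-K(1+u)\big)_+ .
\]

\begin{theorem}\label{thm:main}
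For every stochastic flow of diffeomorphisms on $\M$, in either setting {\rm(F)} or {\rm(S)}, the following hold.
\begin{itemize}[leftmargin=0.9cm]
\item[\rm(a)] If $\varphi$ is of bounded type, then $\RL_\varphi$ is finite and continuous on $\Xi$.
\item[\rm(b)] For every $\varphi$, the field $\RL_\varphi:\Xi\to[0,\infty]$ is lower semicontinuous.
\item[\rm(c)] For every $\varphi$ and every compact $\Sigma\subset\Xi$, the restriction of $\RL_\varphi$ to $\Sigma$ is finite and continuous if and only if
\begin{equation}\label{tail}
\lim_{K\to\infty}\ \sup_{\xi\in\Sigma}\RL_{\psi_K}(\xi)=0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{rem}
Taking $\Sigma$ to vary in only one of $t$, $x$, $\eps$ gives exact criteria for (i), for (ii) and, in setting (S), for (iii). In setting (F), continuity at $\eps=0$ identifies the limit as the divergence rate of the \emph{nonlinear} map $\Phi^x_t$ with initial density $\eta(\,\cdot-c)$. The proof for (F) uses only that $\eta$ is positive and continuous, so it covers non-Gaussian regularisers on $\R^d$ as well.
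\end{rem}

All three parts follow from a single proposition.

\begin{prop}\label{prop:key}
If $g$ is continuous and $0\leqslant g(u)\leqslant K(1+u)$, then $\RL_g$ is finite and continuous on $\Xi$.
\end{prop}

\begin{proof}
Let $\xi_n=(x_n,t_n,\eps_n)\to\xi=(x,t,\eps)$. Suppose first that the setting is (F), or that it is (S) and $\eps>0$. The density $q_\xi(y)$ of $\mu_\xi$ is $\E[\eta(y-c-\eps U)]$ in the first case. In the second it is $\eps^{-d}\rho(y/\eps)$, periodised if $\M$ is a torus. In both cases it is positive and continuous in $(\xi,y)$. Apply Lemma \ref{lem:push} with $F_n=\Phi^{x_n}_{t_n}$ and $q_n=q_{\xi_n}$, and then Lemma \ref{lem:div}.

It remains to treat limits with $\eps=0$ in setting (S). For any $\xi\in\Xi$ and $y\in\R^d$, put
\begin{equation}\label{blowup}
F_\xi(y)=\int_0^1D\phi_t(x+s\eps y)\,y\,ds .
\end{equation}
For $\eps=0$ this is $D\phi_t(x)y$. For $\eps>0$ it is $\eps^{-1}\Phi^x_t(\eps y)$, where on the torus $\phi_t$ is lifted to $\R^d$. Hence $F_\xi$ is a diffeomorphism of $\R^d$ with $DF_\xi(y)=D\phi_t(x+\eps y)$, and both $F_\xi(y)$ and $DF_\xi(y)$ are continuous in $\xi$. By Lemma \ref{lem:push},
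\[
p_n:=\E[F_{\xi_n*}\rho]\longrightarrow p:=\E[F_{\xi*}\rho]\quad\text{in }L^1(\R^d).
\]
If $\M=\R^d$, scale invariance gives $\D_g(\nu_{\xi_n}\|\mu_{\xi_n})=\D_g(p_n\|\rho)$, and Lemma \ref{lem:div} finishes the proof.

If $\M$ is a torus, identify it with a fundamental parallelepiped $Q$ centred at $0$. The same rescaling gives $\D_g(\nu_{\xi_n}\|\mu_{\xi_n})=\D_g(P_np_n\|P_n\rho)$. Here $P_nf=f$ if $\eps_n=0$, and otherwise
\[
P_nf=\mathbf 1_{Q/\eps_n}\sum_{k\in\Gamma}f(\,\cdot+k/\eps_n),\qquad\text{so that}\qquad \|P_nf-f\|_1\leqslant2\int_{\R^d\setminus(Q/\eps_n)}|f| .
\]
Since $\eps_n\to0$ and $P_n$ is a contraction of $L^1$, we have $P_np_n\to p$ and $P_n\rho\to\rho$ in $L^1$. Lemma \ref{lem:div} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:key}, each $\RL_{\varphi_K}$ is finite and continuous. If $\varphi$ is of bounded type, then $\varphi=\varphi_K$ for large $K$, which proves (a). In general $\RL_{\varphi_K}\uparrow\RL_\varphi$ by monotone convergence, which proves (b). Since $\RL_\varphi=\RL_{\varphi_K}+\RL_{\psi_K}$, condition \eqref{tail} says that this convergence is uniform on $\Sigma$. It is therefore sufficient in (c), and it is necessary by Dini's theorem.
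\end{proof}

\subsection{Verification of the tail condition}\label{s:kl}

The first sufficient condition applies to every divergence.

\begin{cor}\label{cor:torus}
Let $\M$ be a torus and use setting {\rm(F)}. Suppose that, on each compact time interval, $|\det D\phi_t(z)|$ lies between two positive nonrandom constants. Then $\RL_\varphi$ is finite and continuous on $\Xi$ for every $\varphi$. This includes all deterministic flows and all volume-preserving flows on the torus.
\end{cor}

\begin{proof}
For $\xi$ in a compact set $\Sigma$, the densities $q_\xi$ lie between two positive constants. The same is then true of $d\nu_\xi/d\mu_\xi$. Hence $\RL_{\psi_K}=0$ on $\Sigma$ for large $K$.
\end{proof}

The second concerns the KL-divergence, which is the one used in the computations of \cite{BU}.

\begin{prop}[\textbf{\textit{KL-divergence}}]\label{prop:kl}
Let $\varphi(u)=u\log u-u+1$, and suppose that for every $t_1\in(t_0,T)$
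\begin{equation}\label{mom}
\sup_{z\in\M,\ t_0\leqslant t\leqslant t_1}\E\Big[\|D\phi_t(z)\|^4+\big(\log|\det D\phi_t(z)|\big)^2\Big]<\infty .
\end{equation}
Then $\RL_\varphi$ is finite and continuous on $\Xi$ in both settings {\rm(F)} and {\rm(S)}.
\end{prop}

\begin{rem}
Lemma \ref{lem:sde} verifies \eqref{mom} for SDEs with bounded continuous first and second spatial derivatives. No ellipticity is needed. The use of Jensen's inequality below, to pass to a single realisation of the flow, is borrowed from \cite[Proposition 4.5]{BU}.
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:kl}]
Let $\xi$ range over a compact set $\Sigma$; all constants are uniform on $\Sigma$. Take $(F,q)=(\Phi^x_t,q_\xi)$ in setting (F), and $(F,q)=(F_\xi,\rho)$ in setting (S). Let $X\sim q$ be independent of the flow, and put
\[
\pi=\frac{F_*q}{q},\qquad L=\log\pi(F(X))=\log\frac{q(X)}{q(F(X))}-\log|\det DF(X)| .
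\]
The function $\psi_K$ is convex and $\psi_K(u)\leqslant u(\log u-K)_+$ for $K\geqslant1$. Therefore
\[
\D_{\psi_K}(\nu_\xi\|\mu_\xi)\leqslant\int\psi_K(\E\pi)\,q\leqslant\E\int(\log\pi-K)_+\,F_*q=\E(L-K)_+\leqslant\frac{\E[L_+^2]}{K}.
\]
The first step is an equality except on the torus in setting (S). There it follows from the conditional Jensen inequality, since reduction modulo $\Gamma$ replaces a likelihood ratio by a conditional expectation of it. By Theorem \ref{thm:main}(c), it is enough to bound $\E[L_+^2]$.

The matrix $DF(X)$ is $D\phi_t$ evaluated at a point independent of the flow. So the determinant term of $L$ is bounded in $L^2$ by \eqref{mom}. On the torus in setting (F), the other term is bounded. In all remaining cases, $q$ is the density on $\R^d$ of $c+aU+bG$, with $b>0$ fixed and with $c$ and $a\geqslant0$ bounded. Thus
\[
\exp\Big(-\frac{(|y|+|c|+a)^2}{2b^2}\Big)\leqslant(2\pi b^2)^{d/2}q(y)\leqslant1,
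\]
and so $\log\big(q(X)/q(F(X))\big)\leqslant C(1+|F(X)|^2)$. Finally, $F(X)=\int_0^1DF(sX)X\,ds$. Independence and \eqref{mom} give $\E|F(X)|^4\leqslant C\,\E|X|^4\leqslant C'$.
\end{proof}

\section{Counterexamples}\label{s:ex}

In this section the setting is (F), with either choice of $c$, and $[t_0,T)=[0,2)$. We call the pair $(\M,\varphi)$ \emph{admissible} in either of two cases:
\begin{itemize}[leftmargin=0.8cm]
\item[--] $\M=\R/\mathbb Z$ and $\varphi$ is arbitrary;
\item[--] $\M=\R$ and $\varphi(u)\leqslant C(u^k+u^{-k})$ for some $C,k>0$.
\end{itemize}
The KL-divergence is admissible on both spaces.

We need one test for finiteness and one lower bound. On $\R$, for fixed $\xi$,
\begin{equation}\label{gauss}
\log q_\xi(y)=-\frac{y^2}{2\varkappa^2}+O(1+|y|).
\end{equation}
Call a positive function $r$ \emph{moderate} if $|\log r(y)|\leqslant C(1+|y|)$; on the circle this means that $\log r$ is bounded. For an admissible pair, $\RL_\varphi(\xi)$ is finite whenever $d\nu_\xi/d\mu_\xi$ is moderate. If $F$ is a diffeomorphism for which $F(y)-y$ and $\log F'(y)$ are bounded, then $F_*q_\xi/q_\xi$ is moderate, by \eqref{gauss} or by compactness. Its constant depends on $F$ only through these two bounds.

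The lower bound follows from $\varphi\geqslant0$ and Jensen's inequality on a set $A$ with $\mu(A)>0$:
\begin{equation}\label{lower}
\D_\varphi(\nu\|\mu)\geqslant\mu(A)\,\varphi(u)=\nu(A)\,\frac{\varphi(u)}{u},\qquad u=\frac{\nu(A)}{\mu(A)} .
\end{equation}

\subsection{The limit with a fixed regulariser}

\begin{prop}[Failure of (iii)]\label{ex:limit}
For every admissible pair there is a smooth deterministic autonomous flow with the following properties. The field $\RL_\varphi$ is finite on $\Xi$. The derivative flow at $x=0$ is the identity, so its divergence rate is zero for any initial measure. Nevertheless, $\liminf_{\eps\downarrow0}\RL_\varphi(0,t,\eps)>0$ for every $t\in(0,2)$.
\end{prop}

\begin{proof}
Let $\phi_t$ be the flow of a nonzero smooth vector field with compact support in $(0,1)$. All the likelihood ratios are moderate, so the field is finite. Also $\Phi^0_t=\phi_t$ and $D\phi_t(0)=1$. By Theorem \ref{thm:main}(b),
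\[
\liminf_{\eps\downarrow0}\RL_\varphi(0,t,\eps)\geqslant t^{-1}\D_\varphi(\phi_{t*}\eta\|\eta).
\]
If the right side were zero, then $\int_0^z\eta=\int_0^{\phi_t(z)}\eta$ for all $z\in(0,1)$. Since $\eta>0$, this would force $\phi_t=\mathrm{id}$. But $\phi_t$ moves every point at which the vector field is nonzero.
\end{proof}

\subsection{Finite but discontinuous fields}

Fix a smooth function $v$, supported in $[-2,2]$, with $v(z)=-z$ on $[-1,1]$. Let $h_s$ be the flow of $\dot z=v(z)$. It is the identity outside $[-2,2]$, and $h_s(z)=e^{-s}z$ for $|z|\leqslant1$ and $s\geqslant0$.

The next example compresses a short interval towards a random point. The randomness smooths out the compression when the base point $x$ is outside the interval. When $x$ is at its centre, the random point cancels in \eqref{centred}.

\begin{prop}[Failure of (i) and (ii)]\label{ex:random}
Let $(\M,\varphi)$ be admissible, with $\varphi(u)/u\to\infty$ as $u\to\infty$. There is a stochastic flow, smooth in $(t,z)$, for which $\RL_\varphi$ is finite on $\Xi$ and the following holds for every $\eps\geqslant0$: the map $t\mapsto\RL_\varphi(0,t,\eps)$ is unbounded near $t=1$, and the map $x\mapsto\RL_\varphi(x,1,\eps)$ is unbounded near $x=0$.
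\end{prop}

\begin{proof}
\emph{Construction.} For $n\geqslant1$, let $(x_n,t_n)$ be $(2^{-n},1)$ if $n$ is odd and $(0,1-2^{-n})$ if $n$ is even. Put
\[
\ell_n=2^{-n}/10,\qquad I_n=[x_n-3\ell_n,\,x_n+3\ell_n],\qquad J_n=[t_n-3\ell_n,\,t_n+3\ell_n].
\]
The rectangles $I_n\times J_n$ are pairwise disjoint. Let $\beta_n$ be a smooth function supported in $J_n$ with $\beta_n(t_n)=\lambda_n$, where $\lambda_n>0$ is chosen below. Let $V$ be uniform on $[0,1]$, and let $N$ be independent of $V$ with $\mathbb P(N=n)=2^{-n-1}$ for $n\geqslant0$. If $N=0$, put $\phi_t=\mathrm{id}$. If $N=n\geqslant1$, let $\phi_t$ be the identity outside $I_n$, and put
\[
\phi_t(z)=x_n+\ell_nV+\ell_n\,h_{\beta_n(t)}\Big(\frac{z-x_n}{\ell_n}-V\Big),\qquad z\in I_n .
\]
Every realisation is a smooth flow of diffeomorphisms.

\emph{Finiteness.} Fix $\xi=(x,t,\eps)$. Conditioning on $N$ gives $r:=d\nu_\xi/d\mu_\xi=\sum_{n\geqslant0}2^{-n-1}r_n$, where $r_n$ is the likelihood ratio given $N=n$. Since $r_0=1$, we have $r\geqslant1/2$. If $t\notin J_n$, then $r_n=1$. If $x\notin I_n$, then $\phi_t(x)=x$ on $\{N=n\}$, so
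\[
r_n(y)=\frac{1}{q_\xi(y)}\,\E\Big[q_\xi\big(\phi_t^{-1}(x+y)-x\big)\,(\phi_t^{-1})'(x+y)\,\Big|\,N=n\Big].
\]
This equals $1$ unless $x+y\in I_n$. In that case both arguments of $q_\xi$ lie in the compact set $B=[-1,1]-x$. Moreover, with $w=(x+y-x_n)/\ell_n$ and $s=\beta_n(t)$,
\[
\E\big[(\phi_t^{-1})'(x+y)\,\big|\,N=n\big]=\int_0^1h_{-s}'(w-a)\,da=h_{-s}(w)-h_{-s}(w-1)\leqslant5,
\]
because $h_{-s}$ maps $[w-1,w]$ into $[w-1,w]\cup[-2,2]$. Hence $r_n\leqslant5\max_Bq_\xi/\min_Bq_\xi$ whenever $(x,t)\notin I_n\times J_n$. At most one index $n$ remains. For this index, $\Phi^x_t(y)-y$ and $\log(\Phi^x_t)'(y)$ are bounded uniformly in $y$ and $V$, so $r_n$ is moderate. Thus $r$ is moderate and $\RL_\varphi(\xi)<\infty$, whatever the $\lambda_n$ are.

\emph{Unboundedness.} Let $\xi=(x_n,t_n,\eps)$ with $\eps\leqslant n$. On $\{N=n\}$ we have $\Phi^{x_n}_{t_n}(y)=e^{-\lambda_n}y$ for $y\in[0,\ell_n]$. For $A=[0,e^{-\lambda_n}\ell_n]$ it follows that
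\[
\nu_\xi(A)\geqslant2^{-n-1}\mu_\xi([0,\ell_n])\geqslant m_n>0,
\]
where $m_n$ depends neither on $\eps\in[0,n]$ nor on any $\lambda_j$. On the other hand, $\mu_\xi(A)\to0$ as $\lambda_n\to\infty$, uniformly in $\eps\in[0,n]$. By \eqref{lower} we can choose $\lambda_n$ so that $\RL_\varphi(x_n,t_n,\eps)\geqslant n$ for all $\eps\leqslant n$. The even indices give the first assertion, and the odd indices give the second.
\end{proof}

On the line, continuity in time fails even without randomness.

\begin{prop}[Failure of (i) for deterministic flows]\label{ex:det}
Let $\M=\R$ and let $\varphi$ not be of bounded type. Suppose that $(\R,\varphi)$ is admissible, or that $\varphi(u)=O(u)$ as $u\to\infty$. There is a smooth deterministic flow for which $\RL_\varphi$ is finite on $\Xi$, but $t\mapsto\RL_\varphi(0,t,\eps)$ is unbounded near $t=1$ for every $\eps\geqslant0$.
\end{prop}

\begin{proof}
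Put $\theta=0$ if the pair is admissible, and $\theta=1$ otherwise. Let $J_n\subset(0,1)$ be disjoint closed intervals centred at $t_n=1-2^{-n}$, $n\geqslant1$. Let $\beta_n$ be smooth and supported in $J_n$, with $\beta_n(t_n)=\lambda_n>0$. Define
\[
\phi_t(z)=e^{\theta t}\big(5n+h_{\beta_n(t)}(z-5n)\big)\quad\text{if }t\in J_n,\qquad \phi_t(z)=e^{\theta t}z\quad\text{otherwise}.
\]
For $z$ in a bounded set, only finitely many $n$ alter the value $e^{\theta t}z$. So the flow is smooth in $(t,z)$. Also $\phi_t(0)=0$, and hence $\Phi^0_t=\phi_t$.

Fix $\xi$ and let $r=d\nu_\xi/d\mu_\xi$, which is positive and continuous. If $\theta=0$, then $r$ is moderate. If $\theta=1$, then $\Phi^x_t(y)-e^ty$ is constant for large $|y|$, and \eqref{gauss} gives
\[
\log r(y)=(1-e^{-2t})\frac{y^2}{2\varkappa^2}+O(1+|y|).
\]
Thus $r$ is bounded away from zero, and $\varphi(r)\leqslant C(1+r)$. In both cases $\RL_\varphi(\xi)<\infty$.

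Now take $\xi=(0,t_n,\eps)$ and let $\lambda_n\to\infty$. Since $\varphi$ is convex and not of bounded type, either $\varphi(u)/u\to\infty$ as $u\to\infty$, or $\varphi(0+)=\infty$. In the first case take $A=e^{\theta t_n}(5n+[0,e^{-\lambda_n}])$. Then $\nu_\xi(A)=\mu_\xi(5n+[0,1])$ is fixed, while $\mu_\xi(A)\to0$. In the second case take $A=e^{\theta t_n}(5n+[\frac12,1])$. Then $\mu_\xi(A)$ is fixed, while
\[
\nu_\xi(A)=\mu_\xi\big(5n+[h_{-\lambda_n}(\tfrac12),\,h_{-\lambda_n}(1)]\big)\to0,
\]
because $h_{-\lambda_n}(\frac12)$ and $h_{-\lambda_n}(1)$ both tend to the smallest positive zero of $v$. In either case \eqref{lower} tends to infinity, uniformly in $\eps\in[0,n]$. Choose $\lambda_n$ so that $\RL_\varphi(0,t_n,\eps)\geqslant n$ for all $\eps\leqslant n$.
\end{proof}

\begin{cor}\label{cor:sharp}
Fix $\varphi$ and use setting {\rm(F)}. Properties {\rm(i)} and {\rm(ii)} hold for every $\M$ and every stochastic flow of diffeomorphisms with a finite field if and only if $\varphi$ is of bounded type.
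\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}(a). Suppose that $\varphi$ is not of bounded type. If $\varphi(u)/u\to\infty$, apply Proposition \ref{ex:random} on the circle. Otherwise $\varphi(u)=O(u)$ at infinity by convexity, and Proposition \ref{ex:det} applies.
\end{proof}

\begin{rem}
The examples correspond to three steps in the argument of \cite{BU}.
\begin{itemize}[leftmargin=0.9cm]
\item[(i)] Convexity and continuity of the paths give only lower semicontinuity in $t$.
\item[(ii)] The proof of upper semicontinuity in \cite[Proposition 4.14]{BU} chooses $k$ with $H_\varphi(y)-H_\varphi(x)<k|x-y|$, where $H_\varphi$ is the divergence as a function of the base point. This $k$ depends on $y$, so it cannot be held fixed as $y\to x$.
\item[(iii)] The Taylor estimate in \cite[Proposition 4.15]{BU} applies to displacements of order $\eps$. With a fixed regulariser, the displacement does not become small as $\eps\downarrow0$.
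\end{itemize}
\end{rem}

\section{Conclusions and future work}\label{s:concl}

Every divergence rate field considered here is an increasing limit of jointly continuous fields. Its continuity in time and space, and the derivative flow limit in setting (S), therefore reduce to the single condition \eqref{tail}. This condition is automatic for divergences of bounded type, and it follows from \eqref{mom} for the KL-divergence.

Two questions are not settled here. First, \cite[Assumption 1]{BU} allows drifts on $\R^d$ with unbounded derivatives, which Lemma \ref{lem:sde} does not cover. It would be useful to have conditions on such drifts that imply \eqref{tail} for the KL-divergence. Second, Corollary \ref{cor:sharp} concerns only (i) and (ii). We have not classified the divergences for which finiteness alone implies (iii) in setting (S).

\appendix
\section{Further proofs}

\begin{lem}\label{lem:sde}
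Consider the It\^o equation $dX_t=b(t,X_t)\,dt+\sum_{k=1}^m\sigma_k(t,X_t)\,dW^k_t$ on $\M$. Suppose that the coefficients are continuous, and that their first and second spatial derivatives are continuous and bounded on $[t_0,t_1]\times\M$ for every $t_1\in(t_0,T)$. Then its flow satisfies \eqref{mom}.
\end{lem}

\begin{proof}
We use the classical flow theorem \cite[\S4.6]{Kun}. Under these hypotheses the solutions form a stochastic flow of diffeomorphisms, and $A_t=D\phi_t(z)$ solves
\[
dA_t=B_tA_t\,dt+\sum_kS_{k,t}A_t\,dW^k_t,\qquad A_{t_0}=I,
\]
where $B_t=Db(t,\phi_t(z))$ and $S_{k,t}=D\sigma_k(t,\phi_t(z))$. These matrices are bounded on $[t_0,t_1]$ by a nonrandom constant independent of $z$. It\^o's formula for the fourth power of the Hilbert--Schmidt norm, localisation and Gronwall's lemma give $\E\|A_t\|^4\leqslant Ce^{C(t-t_0)}$. It\^o's formula also gives
\[
\log\det A_t=\int_{t_0}^t\Big(\tr B_s-\frac12\sum_k\tr(S_{k,s}^2)\Big)ds+\sum_k\int_{t_0}^t\tr S_{k,s}\,dW^k_s .
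\]
The integrands are bounded. By the It\^o isometry, the second moment of $\log\det A_t$ is bounded uniformly in $z$ and $t\leqslant t_1$.
\end{proof}

\end{document}
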